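# NONPARAMETRIC ESTIMATION FOR STOCHASTIC DIFFERENTIAL EQUATIONS WITH RANDOM EFFECTS FROM ONE OBSERVATION PER SUBJECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ independent diffusions with a common starting point, drift $a+\phi_jb$ and diffusion coefficient $\sigma$, where the random effects $\phi_j$ have an unknown law. The coefficients are known and Lipschitz, and $b/\sigma$ is bounded away from zero and infinity. Either $a=0$, or $\sigma$ is bounded away from zero and infinity and $ab/\sigma^2$ is Lipschitz up to a sublinear term. Each subject is observed once, at a fixed time $T$. We prove that the law of the effects is identified if one of its two tails is $O(\exp(-|x|^p))$ for some $p>2$, and in particular if the effects are positive. When $a$ is bounded, two observation times identify every law. For densities of Sobolev regularity $\beta$ with both tails of order $p\in(2,\infty]$, we obtain the squared $L^2$-risk $(\log N)^{-2\beta(1-1/p)}$, up to powers of $\log\log N$. For positive effects, without any moment condition, we obtain $(\log N)^{-3\beta/2}$ in an exponentially weighted norm, with the same proviso. In both cases, no estimator based on the complete paths on $[0,T]$ has a better exponent.

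**Keywords and phrases:** Diffusion process, identifiability, minimax rates, mixed models, random effects, sparse observations.

**AMS Classification.** 62G07, 62M05.

## 1. Introduction

Population studies in pharmacology and biology often involve many subjects and few measurements on each. When the measurement is destructive, there is only one. In a stochastic differential equation (SDE) with random effects, an individual effect cannot be recovered from such data. We ask whether the population distribution can.

Consider the model

$$dX_j(t)=\big(a(X_j(t))+\phi_j\,b(X_j(t))\big)dt+\sigma(X_j(t))\,dW_j(t),\qquad X_j(0)=x_0,\quad j=1,\dots,N.\tag{1}$$

The $W_j$ are independent Brownian motions. The $\phi_j$ are i.i.d. with unknown law $\mu$ and are independent of the $W_j$. The functions $a,b,\sigma$ and the point $x_0$ are known. The effect is multiplicative when $a=0$ and additive when $b=1$.

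Comte, Genon-Catalot and Samson (2013) initiated the nonparametric study of these two cases. Their estimators use integrals along each trajectory. For a general multiplicative model, their risk bounds require the horizon $T$ to tend to infinity. For $b=\sigma$ and for the additive model, they also give deconvolution estimators with $T$ fixed. Their bounds for discrete data require a sampling step tending to zero.

Subsequent work treats Ornstein–Uhlenbeck models (Dion, 2016), bivariate effects (Dion and Genon-Catalot, 2016) and fractional noise (El Omari *et al.*, 2019, Chebli *et al.*, 2024). It also starts from a pathwise estimate of each $\phi_j$; see the review by Delattre (2020). The recent parametric theory of Delattre and Masuda (2025) relies on high-frequency data as well.

Here the data are $X_1(T),\dots,X_N(T)$, with $T$ fixed. For constant coefficients, this is Gaussian deconvolution. Its rates are logarithmic (Fan, 1991), and analytic continuation improves them under a support constraint (Meister, 2007). For general coefficients, the transition density is not explicit and has no convolution structure. To our knowledge, even identifiability was unknown. It does not follow from injectivity of the parametrization: Nguyen and Nguyen (2026) exhibit a smooth curve of Gaussian laws whose mixtures are not identifiable.

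Under assumptions (H1)–(H3) below, we show that one observation identifies every law with one tail of order $\exp(-|x|^p)$, $p>2$. Moreover, on the classes of Section 3, one observation gives the same minimax risk as the whole trajectory, up to powers of $\log\log N$. For the multiplicative model, our assumptions on the coefficients are those under which Comte *et al.* (2013) bound the risk of their kernel estimator. Thus neither a long horizon nor frequent sampling is needed for consistent estimation.

The proof uses the rare subjects that travel far. As functions of the effect, the probabilities of exceeding distant levels resemble exponentials. The resemblance is too crude for a perturbation argument, because the inverse problem is severely ill-posed. We show instead that the ratios of successive probabilities extend to the complex plane. We then prove a stability inequality for arbitrary products of holomorphic factors of this kind (Lemma 1).

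Several ingredients are classical. Tail comparison in mixtures goes back to Teicher (1963), and minimum distance estimation of a mixing law to Deely and Kruse (1968). We also use the resolvent formula for scalar diffusions (Borodin and Salminen, 2002), the Liouville–Green approximation (Olver, 1974), the saddle point method (Daniels, 1954) and two-constants estimates (Ransford, 1995).

Section 2 deals with identifiability. Section 3 introduces the estimators and compares one observation with a continuous record. Section 4 states the properties of the model on which these results rest. Section 5 discusses their limits, and Section 6 contains the proofs.

## 2. Identifiability

### 2.1. Assumptions.

**(H1)** The functions $a,b,\sigma$ are Lipschitz on $\mathbb R$, and $\sigma(x_0)>0$.

Let $I$ be the connected component of $\{\sigma>0\}$ containing $x_0$.

**(H2)** There are constants $c_0,c_1$ such that $0<c_0\le b/\sigma\le c_1$ on $I$.

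**(H3)** Either $a=0$, or $\sigma$ lies between two positive constants on $\mathbb R$ and $ab/\sigma^2$ is the sum of a Lipschitz function and a function which is $o(|x|)$ at infinity.

For the multiplicative model, (H3) is automatic, and (H2) is assumption (H4) of Comte *et al.* (2013), up to the sign of $\phi_j$. For the additive model, suppose that (H1) holds and that $\sigma$ lies between two positive constants. Then (H2) holds. So does (H3), if $a(x)=o(|x|)$ or if $\sigma$ has limits at $\pm\infty$. In particular, every Lipschitz $a$ is allowed when $\sigma$ is constant.

### 2.2. One observation.

Write $\varphi^+=\max(\varphi,0)$ and $\varphi^-=\max(-\varphi,0)$.

**Theorem 1.** *Assume* (H1)–(H3) *and fix $T>0$. Suppose that, for some $p>2$,*

$$\int e^{(\varphi^+)^p}\mu(d\varphi)<\infty\qquad\text{or}\qquad\int e^{(\varphi^-)^p}\mu(d\varphi)<\infty.\tag{2}$$

*If a probability $\mu'$ on $\mathbb R$ gives the same law to $X_1(T)$ as $\mu$, then $\mu'=\mu$.*

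Nothing is assumed about $\mu'$ or about the other tail of $\mu$. Every law on a half-line satisfies (2), including the Gamma and log-normal laws.

### 2.3. Two observations.

Gaussian laws do not satisfy (2). When $a$ is bounded, a second observation removes the need for a tail condition.

**Theorem 2.** *Assume* (H1)–(H3), *with $a$ bounded, and fix $0<T_1<T_2$. Then the law of $(X_1(T_1),X_1(T_2))$ determines $\mu$ among all probabilities on $\mathbb R$.*

## 3. Density estimation from one observation

### 3.1. Estimators and risk bounds.

Suppose that $\mu$ has a density $f\in L^2(\mathbb R)$. We write $g^*(u)=\int e^{iux}g(x)dx$, $\|g\|^2=\int g^2$ and $\|g\|_+^2=\int g^2(x)e^{-2x}dx$.

For $p\in(2,\infty)$ and $\ell>0$, let $\mathcal M_p(\ell)$ be the set of laws with $\int e^{|\varphi/\ell|^p}\mu(d\varphi)\le2$. Let $\mathcal M_\infty(\ell)$ be the set of laws on $[-\ell,\ell]$, and $\mathcal M_+$ the set of all laws on $[0,\infty)$. Put $p'=p/(p-1)$, with $p'=1$ when $p=\infty$.

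Let $F_\mu$ be the distribution function of $X_1(T)$, and $\hat F_N$ its empirical version. Given one of these classes $\mathcal M$, choose $\hat\mu\in\mathcal M$ such that

$$\|F_{\hat\mu}-\hat F_N\|_\infty\le\inf_{\mu'\in\mathcal M}\|F_{\mu'}-\hat F_N\|_\infty+N^{-1/2}.\tag{3}$$

The $F_{\mu'}$ are continuous, so they form a separable set for the uniform norm, and the choice can be made measurable. Define

$$\hat f_m(x)=\int\frac{\sin m(x-\varphi)}{\pi(x-\varphi)}\,\hat\mu(d\varphi),\qquad \tilde f_m(x)=\int e^{x-\varphi}\,\frac{\sin m(x-\varphi)}{\pi(x-\varphi)}\,\hat\mu(d\varphi).\tag{4}$$

**Theorem 3.** *Assume* (H1)–(H3) *and fix $T>0$. There are $c>0$ and $N_0$, depending only on the coefficients, $x_0$, $T$ and $\mathcal M$, such that the following holds for $N\ge N_0$ and $\mu\in\mathcal M$.*

(i) *If $\mathcal M=\mathcal M_p(\ell)$ and $m=c\,(\log N/(\log\log N)^3)^{1/p'}$, then*

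$$\mathbb E\|\hat f_m-f\|^2\le\frac1{2\pi}\int_{|u|>m}|f^*(u)|^2du+\exp\Big(-\frac{c\log N}{(\log\log N)^3}\Big).\tag{5}$$

(ii) *If $\mathcal M=\mathcal M_+$ and $m=(\log N)^{3/4}/(\log\log N)^3$, then, with $f_e(x)=e^{-x}f(x)$,*

$$\mathbb E\|\tilde f_m-f\|_+^2\le\frac1{2\pi}\int_{|u|>m}|f_e^*(u)|^2du+\exp\big(-c(\log\log N)^3\big).\tag{6}$$

Both estimators are consistent, and neither cutoff depends on the regularity of $f$.

### 3.2. Comparison with continuous observation.

For $\beta>0$, let $\mathcal S(\beta,D)$ be the set of densities with $\int(1+u^2)^\beta|f^*(u)|^2du\le D$. Consider the minimax risk over $\mathcal S(\beta,D)\cap\mathcal M$. The loss is $\|\cdot\|^2$ for $\mathcal M_p(\ell)$ and $\|\cdot\|_+^2$ for $\mathcal M_+$. Denote this risk by $\mathcal R_N^{\rm one}$ when the $X_j(T)$ are observed, and by $\mathcal R_N^{\rm path}$ when the paths $(X_j(t),t\le T)$ are observed.

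**Theorem 4.** *Assume* (H1)–(H3). *Fix $T>0$, $\beta>0$ and a sufficiently large $D$. There are $c,C>0$ such that, for large $N$ and $\mathcal M=\mathcal M_p(\ell)$,*

$$\frac{c}{(\log N)^{2\beta/p'}}\le\mathcal R_N^{\rm path}\le\mathcal R_N^{\rm one}\le C\,\frac{(\log\log N)^{6\beta/p'}}{(\log N)^{2\beta/p'}},\tag{7}$$

*and, for large $N$ and $\mathcal M=\mathcal M_+$,*

$$\frac{c}{(\log N)^{3\beta/2}}\le\mathcal R_N^{\rm path}\le\mathcal R_N^{\rm one}\le C\,\frac{(\log\log N)^{6\beta}}{(\log N)^{3\beta/2}}.\tag{8}$$

*The upper bounds are attained by the estimators of Theorem 3.*

The same bounds therefore hold for every sampling scheme in $[0,T]$ that contains $T$. Additional measurements within this window cannot change the exponent of $\log N$.

## 4. Model properties

We drop the index $j$ and write $\mathbb P_\varphi$ for the law given $\phi=\varphi$. The positive constants $c,C$ may change from line to line. Itô's formula is applied to $C^1$ functions with a locally Lipschitz derivative.

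### 4.1. Reduction to unit diffusion coefficient.

Since $\sigma$ is Lipschitz, $H(x)=\int_{x_0}^xdu/\sigma(u)$ maps $I$ onto $\mathbb R$. The process $\xi=H(X)$ satisfies

$$d\xi(t)=\big(A(\xi(t))+\varphi B(\xi(t))\big)dt+dW(t),\qquad\xi(0)=0,\tag{9}$$

with $A=(a/\sigma-\sigma'/2)\circ H^{-1}$ and $B=(b/\sigma)\circ H^{-1}$. The derivative $B'=(b'-\sigma'b/\sigma)\circ H^{-1}$ is bounded. By (H2) and (H3),

$$c_0\le B\le c_1,\qquad A=Q/B+A_1,\tag{10}$$

where $Q$ is Lipschitz, $Q(0)=0$, and $A_1$ is locally bounded and $o(|x|)$. The drift in (9) has linear growth, so $X$ never leaves $I$. On $[0,T]$, Girsanov's formula gives

$$\frac{d\mathbb P_\varphi}{d\mathbb P_0}=e^{\varphi U-\varphi^2V/2},\qquad U=\int_0^TB(\xi)\,(d\xi-A(\xi)dt),\qquad V=\int_0^TB^2(\xi)\,dt.\tag{11}$$

Set $K(\varphi,y)=\mathbb P_\varphi(\xi(T)>y)$. As $b>0$ on $I$, the comparison theorem applied to (1) shows that $K$ is nondecreasing in $\varphi$ (Ikeda and Watanabe, 1989). Note also that (H1)–(H3) are preserved by the reflection $(X,\phi)\mapsto(-X,-\phi)$.

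### 4.2. Probabilities of distant levels.

**Proposition 1.** *Assume* (H1)–(H3). *There are $c,C>0$ and $r_0\in(0,1]$ such that the following holds for every large $Y$, with $L=Y^2$. There exist an integer $M\ge cL$, a real number $\zeta$ and, for $|n|\le M$, levels $y_n$, numbers $\theta_n\ge e^{-CL}$ and functions $g_n$ such that $cL\le\zeta+n\le CL$ and*

$$\big|K(Yw,y_n)/\theta_n-e^{g_n(w)}\big|\le e^{-L},\qquad w\in[-r_0,r_0].\tag{12}$$

*The $g_n$ are holomorphic near the disc $|w|\le r_0$ and real on the real axis. On this disc,*

$$|g_n(w)-(\zeta+n)w|\le CL|w|^2,\qquad|g_{n+1}(w)-g_n(w)-w|\le C|w|^2.\tag{13}$$

After decreasing $r_0$, we may assume that $g_n(w)$ lies between $cLw$ and $CLw$ for real $w$. Hence, for $\varphi\in\mathbb R$ and $0\le x\le r_0Y$,

$$\frac{K(\varphi,y_n)}{\theta_n}\le2e^{CY\varphi^+},\qquad\frac{K(x,y_n)}{\theta_n}\ge\frac12e^{cYx},\qquad\frac{K(-x,y_n)}{\theta_n}\le e^{-cYx}+e^{-L}.\tag{14}$$

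For the first bound, we use monotonicity when $\varphi<0$, and $K\le1$ when $\varphi>r_0Y$.

### 4.3. Stability.

In the next lemma, $\|\nu\|$ is the total variation norm. No relation is assumed between the functions $h_n$. The question is dual to one of ensemble control for time-varying linear systems, in the sense of Li (2008).

**Lemma 1.** *Fix $r_0\in(0,1]$ and $C_*>0$. There is $\gamma_0>0$ such that the following holds for every large integer $M$, with $\gamma=\gamma_0/(\log M)^2$ and $\rho=\gamma/100$. Let $h_n$, $-M\le n<M$, be holomorphic near the disc $|w|\le r_0$ and satisfy $|h_n(w)-w|\le C_*|w|^2$ on it. Let $\nu_n$, $|n|\le M$, be complex measures on $[-\rho,\rho]$ with $\nu_{n+1}=e^{h_n}\nu_n$. Then*

$$\sum_{j\ge0}r_0^{-j}\Big|\int w^j\,\nu_0(dw)\Big|\le2\max_{|n|\le M}|\nu_n(\mathbb R)|+e^{-\gamma M/20}\|\nu_0\|.$$

Together, Proposition 1 and Lemma 1 convert information on $X(T)$ into information on the Laplace transform of $\mu$.

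**Proposition 2.** *Assume* (H1)–(H3). *Fix $p'\in[1,2)$ and $C_0>0$. There are $c,C,Y_0>0$ with the following property. Suppose that $\mu$ and $\mu'$ both satisfy*

$$\int e^{s\varphi^+}\mu(d\varphi)\le\exp\big(C_0(1+s^{p'})\big),\qquad s\ge0,\tag{15}$$

*and that $\|F_\mu-F_{\mu'}\|_\infty\le e^{-CY^2}$ for some $Y\ge Y_0$. Put $\mathcal L(s)=\int e^{s\varphi}(\mu-\mu')(d\varphi)$. Then, for some $s_0\in[cY,CY]$,*

$$|\mathcal L(s)|\le\exp\big(-cY^2/(\log Y)^2\big)\qquad\text{for all complex }s\text{ with }|s-s_0|\le Y/\log Y.\tag{16}$$

## 5. Concluding remarks

Theorems 1 and 2 remain true if each measurement carries an independent additive error whose characteristic function is known and does not vanish. Indeed, the law of the noisy data then determines that of the exact data.

Three questions are left open. We do not know the exact powers of $\log\log N$ in (7) and (8). We do not know whether one observation identifies laws that violate (2), such as Gaussian laws. Finally, (H2) excludes the Ornstein–Uhlenbeck process with a multiplicative effect, and we do not treat effects that enter the drift nonlinearly.

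The results describe the information in the data. They depend on rare excursions and on exact knowledge of the coefficients, and we make no claim about performance for moderate $N$.

## 6. Proofs

### 6.1. Proof of Proposition 1.

Throughout, $o(1)$ refers to $Y\to\infty$ and is uniform in the other variables.

*Step 1. Rescaling.* Put

$$B_Y(z)=B(z/Y),\qquad q(z)=Q(z/Y)/Y,\qquad\alpha=q/B_Y,\qquad e(z)=A_1(z/Y)/Y.$$

When $\varphi=Yw$, the process $Z(t)=Y\xi(t/L)$ has unit diffusion coefficient and drift $\alpha+wB_Y+e$. Moreover, $K(Yw,z/Y)=\mathbb P(Z(TL)>z)$. Fix $C_1>0$, independent of $Y$, such that $q$ is $(C_1/L)$-Lipschitz and $|\alpha(z)|\le C_1|z|/L$. Set $C_2=2C_1+1/T$.

For $|\varphi|\le Y$, Gronwall's lemma gives $\sup_{t\le T}|\xi(t)|\le C(Y+\sup_{t\le T}|W(t)|)$. We can thus fix $R_0\ge1$ such that, for $w\in[-1,1]$, the process $Z$ leaves $[-R_0L,R_0L]$ before time $TL$ with probability at most $e^{-(C_2+2)L}$.

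Outside this interval, freeze $\alpha$ at its boundary values and set $e=0$. From now on, $Z$ denotes the modified process, and $\Pi(w,z)=\mathbb P(Z(TL)>z)$. We have

$$|K(Yw,z/Y)-\Pi(w,z)|\le e^{-(C_2+2)L},\qquad w\in[-1,1].\tag{17}$$

The modified coefficients satisfy $\|\alpha\|_\infty\le C$ and $\|\alpha'\|_\infty+\|B_Y'\|_\infty+\|e\|_\infty=o(1)$.

*Step 2. Choice of an interval.* For $0<z\le L$, define $\lambda_0=\lambda_0(z)>0$ by

$$\int_0^z\frac{ds}{\kappa_0(s)}=TL,\qquad\kappa_0(s)=\big(\alpha^2(s)+2\lambda_0\big)^{1/2}.$$

The bound $|\alpha(s)|\le C_1s/L$ shows that $\lambda_0$ exists and that

$$\frac{C_1z}{L\sinh(C_1T)}\le\sqrt{2\lambda_0}\le\frac z{LT}.\tag{18}$$

Put

$$\bar q(z)=\frac{\int_0^zq\kappa_0^{-3}}{\int_0^z\kappa_0^{-3}},\qquad\Delta(z)=B_Y(z)\kappa_0(z)-q(z)+\bar q(z).$$

We claim that $\Delta\ge c$ on an interval $J\subset[cL,L]$ of length at least $cL$.

By (18), there is a constant $\delta>0$ such that $B_Y\kappa_0-q=B_Y(\kappa_0-\alpha)\ge2\delta$ at every $z\in[L/2,L]$. If $q\ge-\delta$ on $[0,L]$, take $J=[L/2,L]$.

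Otherwise, let $z_*$ minimize $q$ on $[0,L]$. Then $q(z_*)<-\delta$, so $z_*\ge\delta L/C_1$. Take $J=[z_*-\delta L/(4C_1),z_*]$. On $J$ we have $q\le q(z_*)+\delta/4$, $B_Y\kappa_0\ge|q|$ and $\bar q\ge q(z_*)$. Hence $\Delta\ge-q(z_*)-\delta/2\ge\delta/2$, which proves the claim.

From now on, $z\in J$. By (18), $\lambda_0\in[4\lambda_*,C]$ for a constant $\lambda_*>0$.

*Step 3. Laplace transform in time.* Let $\operatorname{Re}\lambda>\lambda_*$, and let $w$ lie in a small fixed complex disc centered at $0$. Set $\alpha_w=\alpha+wB_Y$ and $\kappa=(\alpha_w^2+2\lambda)^{1/2}$. If the disc is small enough, then $\operatorname{Re}\kappa\ge|\kappa|/\sqrt2$ and $|\kappa|\asymp|\lambda|^{1/2}$.

We look for solutions on $\mathbb R$ of the Riccati equation

$$v'+v^2+2(\alpha_w+e)v=2\lambda$$

of the form $v_\pm=-\alpha_w\pm\kappa+\epsilon_\pm$. The equation becomes

$$\epsilon_\pm'\pm2\kappa\epsilon_\pm=-\epsilon_\pm^2-2e\,(\pm\kappa-\alpha_w+\epsilon_\pm)-(\pm\kappa-\alpha_w)'.$$

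Integrate it from $\mp\infty$, using

$$\int_{-\infty}^x|\kappa(s)|\exp\Big(-2\int_s^x\operatorname{Re}\kappa\Big)ds\le1$$

and the analogous bound from $+\infty$. The resulting integral map is a contraction of a ball of radius $o(1)$ in the space of bounded continuous functions. We obtain solutions, holomorphic in $(\lambda,w)$, with

$$v_\pm=-\alpha_w\pm\kappa+o(1).\tag{19}$$

By Cauchy's estimates, (19) can be differentiated in $\lambda$ and $w$ on slightly smaller domains.

For real $\lambda$ and $w$, we have $v_+\ge c$ and $v_-\le-c$. Define

$$\Theta=\frac{-v_-(z)}{\lambda\,(v_+(z)-v_-(z))},\qquad u(x)=\begin{cases}\Theta\exp\int_z^xv_+,&x\le z,\\[2pt]\lambda^{-1}+(\Theta-\lambda^{-1})\exp\int_z^xv_-,&x\ge z.\end{cases}$$

The function $u$ is bounded and $C^1$, and it solves $\lambda u-\frac12u''-(\alpha_w+e)u'=\mathbf 1_{(z,\infty)}$. Itô's formula gives

$$\int_0^\infty e^{-\lambda t}\,\mathbb P(Z(t)>z)\,dt=\Theta\exp\Big(-\int_0^zv_+\Big).$$

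This identity extends to complex $\lambda$ by analyticity. By (19), $|\Theta|\le C/|\lambda|$ and the right-hand side is integrable on vertical lines. Since $t\mapsto\mathbb P(Z(t)>z)$ is continuous, inversion yields

$$\Pi(w,z)=\frac1{2\pi i}\int\Theta\,e^{L\Phi}\,d\lambda,\qquad\Phi(\lambda,w,z)=\lambda T-\frac1L\int_0^zv_+,\tag{20}$$

along any vertical line in $\operatorname{Re}\lambda>\lambda_*$. Formula (20) extends $\Pi$ holomorphically to complex $w$.

*Step 4. Saddle point.* Put $\eta=|w|+o(1)$. On the whole half-plane, (19) gives

$$\Phi=\Phi_0+O(\eta),\qquad\Phi_0(\lambda)=\lambda T-\frac1L\int_0^z\big((\alpha^2+2\lambda)^{1/2}-\alpha\big).$$

The derivative $\Phi_0'$ is bounded, $\Phi_0'(\lambda_0)=0$, and $\Phi_0''(\lambda_0)=L^{-1}\int_0^z\kappa_0^{-3}\asymp1$. By Rouché's theorem, for small $\eta$, the function $\partial_\lambda\Phi$ has a unique zero $\hat\lambda(w,z)$ in a fixed small disc around $\lambda_0$, and $\hat\lambda=\lambda_0+O(\eta)$. This zero is holomorphic in $w$ and $C^1$ in $z$.

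For $x$ in a compact subset of $(0,\infty)$ and real $\tau$,

$$\operatorname{Re}\sqrt{x+2i\tau}-\sqrt x\ge c\min(\tau^2,|\tau|^{1/2}).$$

Therefore

$$\operatorname{Re}\big(\Phi(\hat\lambda+i\tau)-\Phi(\hat\lambda)\big)\le-c\min(\tau^2,|\tau|^{1/2})+C\eta.$$

For $|\tau|$ below a small constant $\tau_0$, Taylor's formula bounds the left-hand side by $-c\tau^2$. Fix $\tau_0$, and then take $r_0$ small. For $|w|\le2r_0$ and large $Y$, the term $C\eta$ can then be dropped for all $\tau$, with a smaller $c$.

Laplace's method on the line through $\hat\lambda$ now gives, uniformly,

$$\Pi(w,z)=\frac{\Theta(\hat\lambda)\,e^{S(w,z)}}{\big(2\pi L\,\partial_\lambda^2\Phi(\hat\lambda)\big)^{1/2}}\big(1+O(L^{-1/2})\big),\qquad S(w,z)=L\,\Phi(\hat\lambda(w,z),w,z).$$

Both $\Theta(\hat\lambda)$ and $\partial_\lambda^2\Phi(\hat\lambda)$ are within $O(\eta)$ of positive numbers of order one. Hence $\Pi$ has a logarithm $\Lambda_z(w)$, holomorphic in $w$, continuous in $z$ and real for real $w$, with

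$$\Lambda_z(w)=S(w,z)-\tfrac12\log L+O(1),\qquad|w|\le2r_0.\tag{21}$$

Since $\partial_\lambda\Phi(\hat\lambda)=0$, we have $\partial_zS=-v_+(z;\hat\lambda,w)$, which is bounded. Thus

$$|\Lambda_z(w)|\le CL,\qquad|\Lambda_z(w)-\Lambda_{z'}(w)|\le C(1+|z-z'|).\tag{22}$$

Also, (18) gives $\Phi_0(\lambda_0)\ge-C_2$, so that $\Pi(0,z)\ge e^{-(C_2+1)L}$.

*Step 5. Choice of the levels.* At $w=0$ and $\lambda=\hat\lambda(0,z)$, differentiating (19) gives

$$\partial_wv_+=q/\kappa_0-B_Y+o(1),\qquad\partial_\lambda v_+=1/\kappa_0+o(1),$$

$$\partial_w\hat\lambda=-\frac{\partial_w\partial_\lambda\Phi}{\partial_\lambda^2\Phi}=-\bar q(z)+o(1).$$

Consequently, by Step 2,

$$\partial_wS(0,z)=\int_0^zB_Y\Big(1-\frac\alpha{\kappa_0}\Big)+o(L)\ge cL,\qquad\partial_z\partial_wS(0,z)=\frac{\Delta(z)}{\kappa_0(z)}+o(1)\ge c.$$

By (21) and Cauchy's estimate, the continuous function $z\mapsto\Lambda_z'(0)$ takes its values in $[cL,CL]$ and satisfies

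$$\Lambda_{z'}'(0)-\Lambda_z'(0)\ge c(z'-z)-C\qquad(z<z').$$

Its range therefore contains an interval $[\zeta-M,\zeta+M]$ with $M\ge cL$. Choose $z_n\in J$ such that $\Lambda_{z_n}'(0)=\zeta+n$. The last inequality implies $|z_{n+1}-z_n|\le C$.

Set $y_n=z_n/Y$, $\theta_n=\Pi(0,z_n)$ and $g_n=\Lambda_{z_n}-\Lambda_{z_n}(0)$. Then (12) follows from (17), and (13) follows from (22) and Cauchy's estimates. $\square$

### 6.2. Proof of Lemma 1.

We may assume that $\|\nu_0\|=1$. Put $m_{n,j}=\int w^j\nu_n(dw)$ and $E_n=\sum_{j\ge0}r_0^{-j}|m_{n,j}|$. As $|h_n|\le2\rho$ on $[-\rho,\rho]$, we have $\|\nu_n\|\le e^{\gamma M/50}$ and $E_n\le2e^{\gamma M/50}$.

There is nothing to prove unless $E_0>e^{-\gamma M/20}$. Assume this, and let $k$ maximize $E_ne^{-\gamma|n|/4}$. For large $M$,

$$|k|\le M/2,\qquad E_k\ge E_0>e^{-\gamma M/20},\qquad E_n\le E_k\,e^{\gamma|n-k|/4}.\tag{23}$$

It suffices to show that $E_k\le2|m_{k,0}|$.

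Consider the Cauchy transforms $G_n(z)=\int(z-w)^{-1}\nu_n(dw)$. For $|z|\le r_0/2$ outside $[-\rho,\rho]$,

$$G_{n+1}(z)=e^{h_n(z)}G_n(z)-\int\frac{e^{h_n(z)}-e^{h_n(w)}}{z-w}\,\nu_n(dw).$$

The integrand is holomorphic in $w$ and uniformly bounded on $|w|\le r_0$. Expanding it in powers of $w$, we get

$$|G_{n+1}(z)-e^{h_n(z)}G_n(z)|\le C_3E_n,\tag{24}$$

where $C_3$ depends only on $r_0$ and $C_*$. Put $C_4=10C_3+2$. Choose $\varepsilon>0$ with $18C_*\varepsilon^2\le1$ and $12C_4\varepsilon^2\le r_0$. Set $\gamma_0=\varepsilon^2/16$ and $r=\varepsilon\sqrt\gamma$, so that $r/\gamma=4\log M$.

*Away from the imaginary axis.* Let $|z|\le3r$, so that $|h_n(z)-z|\le\gamma/2$. If $\operatorname{Re}z\ge\gamma$, then (24) gives

$$|G_n(z)|\le e^{-\gamma/2}\big(|G_{n+1}(z)|+C_3E_n\big),$$

which we iterate between $k$ and $M$. If $\operatorname{Re}z\le-\gamma$, it gives

$$|G_{n+1}(z)|\le e^{-\gamma/2}|G_n(z)|+C_3E_n,$$

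which we iterate between $-M$ and $k$. In both cases $|G_{\pm M}(z)|\le2e^{\gamma M/50}/\gamma$. By (23),

$$|G_k(z)|\le\frac{10C_3E_k}\gamma+\frac2\gamma e^{-\gamma M/4+\gamma M/50}\le\frac{C_4E_k}\gamma=:\Omega.\tag{25}$$

*Near the imaginary axis.* Consider the rectangle of points $z=x+iy$ with $|x|\le\gamma$ and $r/2\le y\le2r$. On its vertical sides, (25) holds. On the whole rectangle, $|G_k|\le2e^{\gamma M/50}/r\le\Omega e^M$.

The harmonic function

$$2M\cos\Big(\frac{\pi x}{3\gamma}\Big)\Big(e^{-\pi(y-r/2)/(3\gamma)}+e^{-\pi(2r-y)/(3\gamma)}\Big)$$

thus dominates the subharmonic function $\log(|G_k|/\Omega)$ on the boundary, and hence inside. The points of the rectangle with $|z|=r$ have $3r/4\le y\le r$. At these points, the harmonic function is at most

$$4Me^{-\pi r/(12\gamma)}=4M^{1-\pi/3}\le1.$$

The same argument applies below the real axis. Hence $|G_k|\le3\Omega$ on the whole circle $|z|=r$.

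Cauchy's formula gives $|m_{k,j}|\le3\Omega r^{j+1}$. Therefore

$$E_k-|m_{k,0}|\le\frac{6\Omega r^2}{r_0}=\frac{6C_4\varepsilon^2}{r_0}E_k\le\frac{E_k}2.\qquad\square$$

### 6.3. Proof of Proposition 2.

Let $\nu=\mu-\mu'$. Take the objects of Proposition 1 and the number $\rho\asymp(\log Y)^{-2}$ of Lemma 1. By (15), for every fixed $C$,

$$\int e^{CY\varphi^+}|\nu|(d\varphi)\le e^{o(\rho L)},\qquad\int_{\varphi>\rho Y}e^{CY\varphi}|\nu|(d\varphi)\le e^{-\rho L+o(\rho L)}.\tag{26}$$

Restrict $\nu$ to $[-\rho Y,\rho Y]$, and let $\bar\nu$ be the image of this restriction under $\varphi\mapsto\varphi/Y$. Put $\nu_n=e^{g_n}\bar\nu$.

We have $|\int K(\varphi,y_n)\nu(d\varphi)|\le\|F_\mu-F_{\mu'}\|_\infty$. If the constant $C$ in the hypothesis is large enough, this is at most $\theta_ne^{-L}$. We use (12) on $[-\rho Y,\rho Y]$, monotonicity and (14) on the left of this interval, and (14) and (26) on its right. This gives

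$$\max_n|\nu_n(\mathbb R)|\le e^{-c\rho L},\qquad\|\nu_0\|\le e^{o(\rho L)}.$$

By (13), Lemma 1 applies with $h_n=g_{n+1}-g_n$. Thus the moments $m_j$ of $\nu_0$ satisfy $|m_j|\le e^{-c\rho L}$. They also satisfy $|m_j|\le\rho^je^{o(\rho L)}$. A weighted geometric mean of the two bounds gives, with a smaller $c$,

$$|m_j|\le\rho^{3j/4}e^{-c\rho L},\qquad j\ge0.$$

Let $s_0=\zeta/Y$, $|s-s_0|\le Y/\log Y$ and $h(w)=\exp(sYw-g_0(w))$. On the circle $|w|=\rho^{2/3}$, (13) gives

$$\log|h(w)|\le L\rho^{2/3}/\log Y+CL\rho^{4/3}=o(\rho L).$$

The $j$-th Taylor coefficient of $h$ is therefore at most $\rho^{-2j/3}e^{o(\rho L)}$ in modulus. Hence

$$\Big|\int_{|\varphi|\le\rho Y}e^{s\varphi}\nu(d\varphi)\Big|=\Big|\int h\,d\nu_0\Big|\le e^{-c\rho L+o(\rho L)}\sum_{j\ge0}\rho^{j/12}.$$

The region $\varphi<-\rho Y$ contributes at most $2e^{-c\rho L}$, because $\operatorname{Re}s\ge cY$. The region $\varphi>\rho Y$ is controlled by (26). This proves (16). $\square$

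We record a consequence of the three circles theorem (Section 6.8). Suppose that $G$ is holomorphic and bounded by $2$ on $\operatorname{Re}s>0$, and that it satisfies the bound (16). Then

$$|G(1+iu)|\le2\exp\Big(-\frac{cY^3}{(Y^2+u^2)(\log Y)^3}\Big),\qquad u\in\mathbb R.\tag{27}$$

Indeed, $\omega(s)=(s-s_0)/(s+s_0)$ maps the half-plane onto the unit disc. The disc in (16) contains $\{|\omega|\le c/\log Y\}$, and $\log(1/|\omega(1+iu)|)\ge cY/(Y^2+u^2)$. It remains to apply the three circles theorem in the variable $\omega$, between the radii $c/\log Y$ and $1$.

### 6.4. Proof of Theorem 1.

By reflection, we may assume the first condition in (2). Young's inequality shows that $\mu$ satisfies (15).

We first bound the right tail of $\mu'$. The integrals of $K(\cdot,y_0)$ under $\mu$ and $\mu'$ are equal. By monotonicity and (14),

$$\mu'([x,\infty))\le4\exp\big(-cYx+C(1+Y^{p'})\big),\qquad0\le x\le r_0Y.$$

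For large $x$, take $Y=\varepsilon x^{p-1}$ with $\varepsilon$ small and fixed. This is allowed because $p>2$, and it gives $\mu'([x,\infty))\le Ce^{-cx^p}$. So $\mu'$ also satisfies (15), and (16) holds for all large $Y$.

Put $\nu=\mu-\mu'$ and $R=Y^{2/p}$. As $R^{p-1}/Y\to\infty$, the tail bounds imply

$$\int_{\varphi>R}e^{CY\varphi}|\nu|(d\varphi)\le Ce^{-cY^2}.$$

Thus $G(s)=\int_{\varphi\le R}e^{s(\varphi-R)}\nu(d\varphi)$ satisfies the bound (16), with a smaller $c$. It is also bounded by $2$ on $\operatorname{Re}s>0$. For fixed $u$ and large $Y$, (27) yields

$$\Big|\int_{\varphi\le R}e^{(1+iu)\varphi}\nu(d\varphi)\Big|\le2\exp\big(Y^{2/p}-cY/(\log Y)^3\big).$$

Let $Y\to\infty$. The finite measure $e^\varphi\nu(d\varphi)$ has zero Fourier transform, so $\nu=0$. $\square$

### 6.5. Proof of Theorem 2.

Here $A$ is bounded. We use (11) on $[0,T_2]$. With $\mathcal B(x)=\int_0^xB$, Itô's formula gives

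$$U=\mathcal B(\xi(T_2))-U_1,\qquad U_1=\int_0^{T_2}(AB+B'/2)(\xi(t))\,dt.$$

Fix $y\in\mathbb R$ and consider the events

$$\mathcal E_n=\{|\xi(T_1)+n|\le1,\ |\xi(T_2)-y|\le1/n\}.$$

We claim that, for every bounded measurable $h$,

$$\int_0^{T_2}h(\xi(t))\,dt-\frac{T_2}n\int_{-n}^0h(x)\,dx\longrightarrow0\quad\text{in }\mathbb P_0(\cdot\mid\mathcal E_n)\text{-probability}.\tag{28}$$

Let $k(t)=-n/T_1$ on $[0,T_1]$ and $k(t)=n/(T_2-T_1)$ afterwards. Let $\tilde{\mathbb P}$ be the law under which $\tilde W=\xi-\int_0^\cdot k$ is a Brownian motion. Then $\tilde{\mathbb P}(\mathcal E_n)\ge c/n$. On $\mathcal E_n$, both $\tilde W(T_1)$ and $\tilde W(T_2)$ are bounded, so

$$\frac{d\mathbb P_0}{d\tilde{\mathbb P}}=\exp\Big(\Gamma-\frac12\int_0^{T_2}k^2+O(n)\Big),\qquad\Gamma=\int_0^{T_2}A(\xi)\,d\tilde W.$$

The integral $\Gamma$ has a bounded bracket. For any event $\mathcal G$, the Cauchy–Schwarz inequality gives $\tilde{\mathbb E}(e^\Gamma\mathbf 1_{\mathcal G})\le C\tilde{\mathbb P}(\mathcal G)^{1/2}$ and $\tilde{\mathbb E}(e^\Gamma\mathbf 1_{\mathcal E_n})\ge c\tilde{\mathbb P}(\mathcal E_n)^2$. Hence

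$$\mathbb P_0(\mathcal G\mid\mathcal E_n)\le e^{Cn}\,\tilde{\mathbb P}(\mathcal G)^{1/2}.\tag{29}$$

For a constant $k\ne0$, the equation $\frac12u''+ku'=h$ has a solution with $\|u'\|_\infty\le\|h\|_\infty/|k|$. Integrating the equation gives $u(x')-u(x)=k^{-1}\int_x^{x'}h+O(k^{-2})$.

Apply Itô's formula to these solutions on the two time intervals. On $\mathcal E_n$, the difference in (28) equals $O(1/n)$ plus a $\tilde{\mathbb P}$-martingale term with bracket at most $C/n^2$. This term exceeds $\varepsilon$ in modulus with $\tilde{\mathbb P}$-probability at most $2e^{-c\varepsilon^2n^2}$. So (28) follows from (29).

Choose a subsequence along which

$$\frac{T_2}n\int_{-n}^0(AB+B'/2)\to d,\qquad\frac{T_2}n\int_{-n}^0B^2\to v>0.$$

This choice does not depend on $y$. By (11) and (28), along this subsequence,

$$\frac{\mathbb P_\varphi(\mathcal E_n)}{\mathbb P_0(\mathcal E_n)}=\mathbb E_0\big(e^{\varphi U-\varphi^2V/2}\mid\mathcal E_n\big)\longrightarrow e^{(\mathcal B(y)-d)\varphi-v\varphi^2/2}.$$

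These ratios are bounded uniformly in $n$ and $\varphi$, since $U$ is bounded on $\mathcal E_n$ and $V\ge c_0^2T_2$. If $\mu$ and $\mu'$ give the same law to the two observations, dominated convergence yields

$$\int e^{(\mathcal B(y)-d)\varphi}\,e^{-v\varphi^2/2}\,(\mu-\mu')(d\varphi)=0\qquad\text{for all }y.$$

As $\mathcal B$ maps $\mathbb R$ onto $\mathbb R$, uniqueness of the Laplace transform gives $\mu=\mu'$. $\square$

### 6.6. Proof of Theorem 3.

By (3) and the Dvoretzky–Kiefer–Wolfowitz inequality, the event

$$\|F_{\hat\mu}-F_\mu\|_\infty\le3N^{-1/4}$$

has probability at least $1-2e^{-2\sqrt N}$. On this event, Proposition 2 applies to $\mu$ and $\hat\mu$ with $Y\asymp\sqrt{\log N}$.

(i) By Young's inequality, $\int e^{s|\varphi|}\mu(d\varphi)\le2e^{(\ell s)^{p'}}$ on $\mathcal M_p(\ell)$. Thus (15) holds, and $\mathcal L$ is entire with $|\mathcal L(s)|\le4e^{(\ell|s|)^{p'}}$.

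Let $m_1=\varepsilon(Y^2/(\log Y)^3)^{1/p'}$, which exceeds $s_0$ for large $Y$. Apply the three circles theorem around $s_0$, with radii $Y/\log Y$, $2m_1$ and $4m_1$. The weight of the inner circle is at least $c/\log Y$. Therefore

$$\sup_{|u|\le m_1}\log|\mathcal L(iu)|\le-\frac{cY^2}{(\log Y)^3}+C(1+m_1^{p'}).$$

For small $\varepsilon$, the right-hand side is at most $-cY^2/(2(\log Y)^3)$. If the constant in the definition of $m$ is small enough, then $m\le m_1$. By Plancherel's formula,

$$\|\hat f_m-f\|^2=\frac1{2\pi}\int_{|u|>m}|f^*(u)|^2du+\frac1{2\pi}\int_{-m}^m|\mathcal L(iu)|^2du.$$

Outside the above event, we use $|\mathcal L(iu)|\le2$. This proves (5).

(ii) After reflection, both laws are carried by $(-\infty,0]$. Condition (15) is then immediate, and $|\mathcal L|\le2$ on $\operatorname{Re}s>0$. In the original coordinates, (27) gives, on the same event,

$$\Big|\int e^{(iu-1)\varphi}(\hat\mu-\mu)(d\varphi)\Big|\le2\exp\big(-c(\log\log N)^3\big),\qquad|u|\le m.$$

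The Fourier transform of $e^{-x}\tilde f_m(x)$ is that of $e^{-\varphi}\hat\mu(d\varphi)$, restricted to $[-m,m]$. Plancherel's formula gives (6) as before. $\square$

### 6.7. Proof of Theorem 4.

On $\mathcal S(\beta,D)$, the bias in (5) is $O(m^{-2\beta})$. So is the bias in (6), because $f_e$ is the product of $f$ and a fixed Schwartz function. This gives the upper bounds. The middle inequalities are immediate.

*Reduction of the lower bounds to Gaussian smoothing.* Put $v=c_1^2T$, so that $V\le v$ in (11). Under $\mathbb P_0$, let $\tilde U=U+\sqrt{v-V}\,G$, where $G$ is an independent standard normal variable. The conditional expectation of $e^{\varphi\tilde U-\varphi^2v/2}$ given the path is $d\mathbb P_\varphi/d\mathbb P_0$. Taking expectations shows that $\tilde U\sim\mathcal N(0,v)$.

Let $n_v$ be the $\mathcal N(0,1/v)$ density. For two densities $f_\pm$, put $g=f_+-f_-$. By Jensen's inequality, the $L^1$-distance between the corresponding laws of one path is at most $\|g\star n_v\|_1$.

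Suppose that, for an integer $k$,

$$\int(1+|x|^{1/2})|g(x)|\,dx\le C,\qquad|g^*(u)|\le C2^{-k}\quad\text{for }|u|\le\sqrt k.\tag{30}$$

Plancherel's formula gives $\|g\star n_v\|\le Ce^{-ck}$. For every $R>0$,

$$\|g\star n_v\|_1\le\sqrt{2R}\,\|g\star n_v\|+CR^{-1/2}.$$

Hence $\|g\star n_v\|_1\le Ce^{-ck/2}$. We take $k$ equal to a large multiple of $\log N$, rounded up. The total variation distance between the laws of the $N$ paths then tends to zero. By the two-point method (Tsybakov, 2009, Chapter 2), $\mathcal R_N^{\rm path}$ is at least a constant times the squared distance between $f_+$ and $f_-$.

*The class $\mathcal M_p(\ell)$.* Put $R=\ell k^{1/p}$ and $m=4k/R$, so that $m\asymp k^{1/p'}$ and $m/\sqrt k\to\infty$. Let $\psi$ be the density of a sum of $k$ independent uniform variables on $[-R/k,R/k]$. Then

$$|\psi^*(u)|\le\big(m/(4|u|)\big)^k.\tag{31}$$

The density $\psi$ is sub-Gaussian with variance parameter $R^2/(3k)\to0$. In particular, $\|\psi\|\to\infty$. For $p<\infty$,

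$$\int e^{|x/\ell|^p}\psi(x)\,dx\le\int e^{kx^2/R^2}\psi(x)\,dx\le\sqrt3.$$

Fix a smooth density $f_0$ supported in $[-\ell/2,\ell/2]$, and set

$$f_\pm(x)=(1-\delta)f_0(x)+\delta\,\psi(x)(1\pm\sin mx),\qquad\delta=m^{-\beta}/\|\psi\|.$$

Since $\psi$ is even, these are densities in $\mathcal M_p(\ell)$. By (31), the Sobolev norm of $\psi(x)(1\pm\sin mx)$ is at most $Cm^\beta\|\psi\|$. So $f_\pm\in\mathcal S(\beta,D)$ when $D$ is large enough.

Inequality (31) also gives (30), and shows that $\|\psi\sin(m\,\cdot)\|^2\sim\|\psi\|^2/2$. Thus $\|f_+-f_-\|^2\ge m^{-2\beta}$ for large $N$, which proves (7).

*The class $\mathcal M_+$.* Put $m=k^{3/4}$ and $\omega=2\sqrt k$. We use the high-pass filter of Butterworth (1930):

$$\mathcal H(s)=\prod_{j=1}^k\frac s{s+\omega_j},\qquad\omega_j=\omega\,e^{i\pi(2j-k-1)/(2k)},\qquad|\mathcal H(iu)|^2=\frac{u^{2k}}{u^{2k}+\omega^{2k}}.$$

It is the Laplace transform $\int e^{-sx}\mathsf h(dx)$ of a real finite measure $\mathsf h$ on $[0,\infty)$. Fix a smooth density $\psi$ supported in $[1,2]$, with Laplace transform $\Psi$. The function $\chi=\mathsf h\star(\psi\cos(m\,\cdot))$ is supported in $[1,\infty)$. Its Laplace transform is

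$$\tfrac12\mathcal H(s)\big(\Psi(s-im)+\Psi(s+im)\big).\tag{32}$$

Therefore $\int\chi=0$, the Sobolev norm of $\chi$ is $O(m^\beta)$, and $|\chi^*(u)|\le2^{-k}$ for $|u|\le\sqrt k$.

We have

$$\frac{\mathcal H'(s)}{\mathcal H(s)}=\sum_{j=1}^k\frac{\omega_j}{s(s+\omega_j)}.$$

As $k\omega=2m^2$, this function and its derivative are uniformly bounded on $|s|\ge m/2$. For $|u|\le m/2$, the values $\mathcal H'(iu)$ and $\mathcal H''(iu)$ are bounded by a fixed power of $k$, because $|\mathcal H(iu)|\le\min(1,u^2)$ and $\operatorname{Re}\omega_j\ge\omega/k$. On this range, $\Psi(i(u\pm m))$ and its derivatives are smaller than any negative power of $k$.

It follows that $\chi^*$ and its second derivative are bounded in $L^1$, uniformly in $k$. Hence $|\chi(x)|\le C/(1+x^2)$.

The bound on $\mathcal H'/\mathcal H$ also gives $|\mathcal H(1+iu)|\ge c$ for $|u-m|\le1$. Since $\Psi(1)>0$, Plancherel's formula applied to (32) on the line $\operatorname{Re}s=1$ shows that $\|\chi\|_+\ge c$.

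Fix a smooth density $f_0$ supported in $(0,\infty)$ and proportional to $x^{-2}$ on $[1,\infty)$. For large $N$, the functions $f_\pm=f_0\pm m^{-\beta}\chi$ are densities in $\mathcal M_+$. They belong to $\mathcal S(\beta,D)$ when $D$ is large enough. Their difference satisfies (30), and

$$\|f_+-f_-\|_+^2\ge cm^{-2\beta}\asymp(\log N)^{-3\beta/2}.$$

This proves (8). $\square$

### 6.8. Two classical inequalities.

*Three circles theorem* (see Ransford, 1995). If $G$ is holomorphic in a disc centered at $s_0$, then $\log\max_{|s-s_0|=r}|G(s)|$ is a convex function of $\log r$.

*Dvoretzky–Kiefer–Wolfowitz inequality* (Massart, 1990). If $\hat F_N$ is the empirical distribution function of $N$ independent variables with distribution function $F$, then $\mathbb P(\|\hat F_N-F\|_\infty>t)\le2e^{-2Nt^2}$ for all $t>0$.
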